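\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\Sp}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\begin{document}

\begin{center}\LARGE From dimension four on, only rational recession cones guarantee finite split rank
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Finitely many split closures turn a rational polyhedron into its integer hull. We ask how much rationality this requires. For a pointed polyhedral cone $C\subseteq\R^n$ with $n\ge4$, we show that all polyhedra with recession cone $C$ have finite split rank if and only if $C$ is rational. The equivalence fails for $n=2$ and $n=3$. Moreover, for $n\ge3$ almost every unbounded pointed polyhedron has infinite split rank.
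\end{abstract}

For a convex set $Q\subseteq\R^n$, the \emph{split closure} is the set
$$\Sp(Q):=\bigcap_{c\in\Z^n}\conv\big(Q\cap\{x\in\R^n:\ cx\in\Z\}\big).$$
It was introduced by Cook, Kannan and Schrijver~\cite{CKS}. The operator $\Sp$ is monotone under inclusion, and we write $\Sp^t$ for its $t$-th iterate. If $Q$ is a rational polyhedron, then $\Sp^t(Q)=\conv(Q\cap\Z^n)$ for some $t$. This follows from the results of Chv\'atal~\cite{Chv} and Schrijver~\cite{Sch80} on Chv\'atal closures. Pashkovich~\cite{Pas} gave a direct proof, which builds split directions from lattice bases adapted to the faces of the recession cone $\rec(Q)$. Bhardwaj and Narayanan~\cite{BN} recently bounded $t$ by a polynomial in the encoding length of $Q$.

Since the direct proof does not pass through Chv\'atal closures, one may hope to extend it to polyhedra with real coefficients. The limit of the closures is known in this generality. Averkov~\cite[Theorems 3.2 and 3.6]{Ave} proved that for every pointed polyhedron $Q$ the sets $\Sp^t(Q)$ are closed and their intersection is
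$$Q_I:=\conv(Q\cap\Z^n)+\rec(Q).$$
In particular, $Q_I$ is closed, and for rational $Q$ it is the integer hull. We define the \emph{split rank} of $Q$ as the least $t$ with $\Sp^t(Q)=Q_I$. Thus the split rank is infinite exactly when each round removes further points. Our main result determines the recession cones for which this never happens.

\begin{theorem}\label{main}
Let $n\ge4$ and let $C\subseteq\R^n$ be a pointed polyhedral cone. All polyhedra with recession cone $C$ have finite split rank if and only if $C$ is rational.
\end{theorem}

The restriction on $n$ is necessary, by the first two parts of the next theorem. The \emph{rational dimension} of a vector, or of the ray it spans, is the dimension of the $\Q$-vector space generated by its entries.

\begin{theorem}\label{low}
\begin{enumerate}
\item[(a)] Every pointed polyhedron in $\R^2$ has split rank at most two.
\item[(b)] Every polyhedron in $\R^3$ with recession cone $\{x:\ x_1\ge\sqrt2\,|x_2|,\ x_3=0\}$ has finite split rank.
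\item[(c)] If a pointed polyhedral cone $C\subseteq\R^3$ has an extreme ray of rational dimension three, then some polyhedron with recession cone $C$ has infinite split rank.
\end{enumerate}
\end{theorem}

We do not classify the remaining cones in $\R^3$. Our last theorem shows that infinite split rank is the typical behaviour.

\begin{theorem}\label{ae}
Let $m\ge n\ge3$. For Lebesgue almost every $(A,b)\in\R^{m\times n}\times\R^m$, the polyhedron $\{x\in\R^n:\ Ax\le b\}$ is bounded or has infinite split rank.
\end{theorem}

Earlier work on irrational data has mostly concerned a single closure. The Chv\'atal closure of any polytope, and even of any compact convex set, is a rational polytope~\cite{DS,DDV}. For sums of a compact convex set and a closed convex cone, Zhu~\cite{Zhu} characterized rational polyhedrality of the Chv\'atal closure by that of the cone. Polyhedrality does not decide our question, because in Theorem~\ref{low}(a) the set $Q_I$ may have infinitely many vertices. Part (a) is a short consequence of the known rational case~\cite{BCDJ,BJ}, and the ``if'' part of Theorem~\ref{main} is also a routine reduction to rational polyhedra.

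Our lower bounds start from the mixed-integer example of infinite split rank in~\cite{CKS} and from its pure integer version. The latter is a family of tall rational tetrahedra over the triangle $\conv(0,2e_1,2e_2)$, whose split ranks are unbounded, see~\cite{CDDFG,CDDF}. The main task is to place affine copies of arbitrarily tall tetrahedra along one unbounded edge of a single polyhedron. The direction of this edge is prescribed, and it may be arbitrarily well or badly approximable by rational directions.

\section{The proof of the main result}

We begin with the easy direction.

\begin{claim}\label{rational}
A pointed polyhedron with rational recession cone has finite split rank.
\end{claim}
\begin{proof}
Let $Q=B+C$, where $B$ is a polytope and $C$ is generated by integral vectors $g_1,\dots,g_k$. Consider $z\in\Z^n\setminus Q$ at distance $\delta\le1$ from $Q$, and let $b+\sum_j\lambda_jg_j$ be the nearest point, where $b\in B$ and $\lambda_j\ge0$. The integral point $z-\sum_j\lfloor\lambda_j\rfloor g_j$ is also outside $Q$, is at distance at most $\delta$ from $Q$, and lies in a bounded set independent of $z$. Hence $\delta$ is bounded away from zero. So for a rational polytope $B'\supseteq B$ close enough to $B$, the rational polyhedron $B'+C$ has the same integral points as $Q$. For large $t$ we get $\Sp^t(Q)\subseteq\Sp^t(B'+C)\subseteq Q_I$.
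\end{proof}

\bigskip

Call a set of $n+1$ points of $\Z^n$ \emph{wide} if they are affinely independent and congruent modulo $2\Z^n$. An \emph{$\eps$-witness} for $Q$ is an affine function $\varphi$ such that
\begin{itemize}
\item $\varphi$ is bounded above on $Q$, and $\varphi\le\eps$ on $Q\cap\Z^n$;
\item $\varphi(p)\ge1/2$ for some $p\in Q$;
\item $\varphi\ge-\eps$ on some wide set contained in $Q$.
\end{itemize}
The next claim is a variant of the argument of~\cite{CKS}.

\begin{claim}\label{witness}
A pointed polyhedron that has an $\eps$-witness for every $\eps>0$ has infinite split rank.
\end{claim}
\begin{proof}
Let a convex set $K$ contain a point $p$ and a wide set $\{a_0,\dots,a_n\}$ with barycenter $g$. Take $c\in\Z^n\setminus\{0\}$. Two of the values $ca_i$ differ by at least two, so $\ell:=|c(p-a_i)|\ge1$ for some $i$. The value of $c$ at $a_i+(\lfloor\ell\rfloor/\ell)(p-a_i)$ is integral, and $\lfloor\ell\rfloor/\ell\ge1/2$. So $\conv(K\cap\{x:\ cx\in\Z\})$ contains $(a_i+p)/2$ and all the points $a_j$. As $c$ was arbitrary,
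$$g+\frac{p-g}{n+2}=\frac{p+a_0+\dots+a_n}{n+2}\in\Sp(K).$$
Now take $p$ and the wide set from an $\eps$-witness $\varphi$ for $Q$. By induction, $\Sp^t(Q)$ contains $g+(n+2)^{-t}(p-g)$, where $\varphi$ is at least $\frac12(n+2)^{-t}-\eps$. On the other hand, $\varphi\le\eps$ on $Q_I$. Choosing $\eps<\frac14(n+2)^{-t}$ gives $\Sp^t(Q)\ne Q_I$.
\end{proof}

\bigskip

In Claims~\ref{planes}--\ref{baire} we fix a vector $r\in\R^3$ of rational dimension three. Then $wr\neq0$ for all $w\in\Z^3\setminus\{0\}$, and $\Z^3+\R r$ is dense in $\R^3$ by Kronecker's theorem. Given a basis $r_1,r_2,r$ of $\R^3$, define coordinates by
$$x=y_1(x)\,r_1+y_2(x)\,r_2+y_3(x)\,r.$$
For a primitive vector $w\in\Z^3$ put
$$\Lambda_w:=\{z\in\Z^3:\ wz=0\}\quad\text{and}\quad N_wx:=\big(y_2(x),\ (wr)\,y_3(x)\big)\in\R^2.$$
The kernel of $N_w$ is $\R r_1$. So if $wr_1\ne0$, then $N_w$ maps $\Lambda_w$ bijectively onto a lattice in $\R^2$. Let $\rho_w$ be the covering radius of this lattice.

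\begin{claim}\label{planes}
For every basis $r_1,r_2,r$ there is a sequence of primitive vectors $w\in\Z^3$ with $wr>0$ along which
$$wr\to0,\qquad|wr_1|\to\infty,\qquad\frac{wr_2}{wr_1}\to0,\qquad\rho_w\to0.$$
\end{claim}
\begin{proof}
Fix $\delta>0$. By a diagonal argument, it suffices to find a sequence with the first three limits and with $\rho_w\le2\delta$.

The image of $\Z^3$ under $(y_1,y_2)$ is dense in $\R^2$. So there is a sequence of integral vectors $v$ with $0\ne y_2(v)\to0$ and $\kappa:=y_1(v)/y_2(v)\to0$. Dividing by the greatest common divisor, we may take $v$ primitive. The sequence leaves every finite set, so $S:=|y_3(v)|\to\infty$.

Put $r_2':=r_2+\kappa r_1$ and $y_1':=y_1-\kappa y_2$. Then $y_1',y_2,y_3$ are the coordinates for the basis $r_1,r_2',r$, and $y_1'(v)=0$. With $D:=|\det(r_1,r_2,r)|$, the box
$$|y_1'(x)|<\frac{2}{D\delta S},\qquad|y_2(x)|<\delta,\qquad|y_3(x)|<S$$
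has volume $16$. By Minkowski's theorem it contains an integral vector $v'\ne0$. This vector is not parallel to $v$, because $v$ is primitive and $|y_3(v')|<|y_3(v)|$.

Let $w$ be the primitive vector orthogonal to $v$ and $v'$ with $wr>0$. Then $|wx|\le|\det(v,v',x)|$ for all $x$, and therefore
$$wr\le D\,|y_2(v)\,y_1'(v')|\le\frac{2|y_2(v)|}{\delta S},\qquad|wr_2'|\le DS\,|y_1'(v')|\le\frac2\delta.$$
Thus $S\cdot wr\to0$. In particular $0<wr\to0$, which forces $\|w\|\to\infty$. Since $wr$ and $wr_2'$ are bounded and $r_2'\to r_2$, we obtain $|wr_1|\to\infty$ and $wr_2/wr_1=wr_2'/wr_1-\kappa\to0$. Finally, the independent vectors $N_wv$ and $N_wv'$ eventually have length at most $2\delta$, so that $\rho_w\le2\delta$.
\end{proof}

The next claim produces a tall tetrahedron with apex $f'$ and edges $u_0,u_1,u_2$. The edge $u_0$ is exactly parallel to $r$, and the other two are short.

\begin{claim}\label{tetra}
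Let $r_1,r_2,r$ be a basis of $\R^3$, let $f\in\R^3$ and let $H>0$. Arbitrarily close to $(f,r_2)$ there is a pair $(f',r_2')$ with the following property. There exist vectors
$$u_0=\mu_0r,\quad u_1=\mu_1r_1,\quad u_2=\mu_2r_2',\qquad\mu_0>0,\quad0<\mu_1,\mu_2<1/2,$$
a point $z\in\Z^3$ and a lattice basis $b_1,b_2,\omega$ of $\Z^3$ such that
\begin{equation}\label{lines}
f'+u_0\in z+\R\omega,\qquad f'+u_i\in z-2b_i+\R\omega\quad(i=1,2),
\end{equation}
and such that for some $h\ge H$ and some positive $\alpha_0,\alpha_1,\alpha_2$ with sum one
\begin{equation}\label{height}
\alpha_0u_0+\alpha_1u_1+\alpha_2u_2=h\,\omega.
\end{equation}
\end{claim}
\begin{proof}
Fix $0<\eta<\min\{1/2,\,1/(25H)\}$ and put $d:=(-\eta^2,1-\eta)$. All limits below are taken along the sequence from Claim~\ref{planes}, from which we may discard finitely many terms. Write $N:=N_w$, $\rho:=\rho_w$ and $\tau:=r/(wr)$. Then $w\tau=1$ and $N\tau=(0,1)$.

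\smallskip
\emph{The lattice basis.} Take a vector of $\Lambda_w$ whose image under $N$ is within distance $\rho$ of $\sqrt\rho\,d$, and divide it by the greatest common divisor of its entries. The resulting primitive vector $v$ satisfies $Nv\to0$, and the direction of $Nv$ tends to that of $d$. Extend $v$ to a basis $b_1,v$ of $\Lambda_w$, choosing the sign of $b_1$ so that
\begin{equation}\label{sign}
\det(Nb_1,Nv)\ \text{ has the same sign as }\ wr_1.
\end{equation}
The lines $jNb_1+\R Nv$, $j\in\Z$, cover $N(\Lambda_w)$. Hence $Nb_1$ is within distance $2\rho$ of $\R Nv$.

The integral vectors $\omega$ with $w\omega=1$ form a coset of $\Lambda_w$. For such a vector write
\begin{equation}\label{xi}
\tau-\omega=\xi b_1+\zeta v,
\end{equation}
and choose $\omega$ with $4\le\xi<5$. Then $N(\tau-\omega)$ is within distance $10\rho$ of $\R Nv$. We now make three adjustments, none of which affects $\xi$ or~\eqref{sign}. Adding an integer multiple of $v$ to $\omega$, we achieve $N(\tau-\omega)\to d$. Adding an integer multiple of $v$ to $b_1$, we achieve $0\le\zeta<5$. Adding $jv$ to $\omega$ for an integer $j$ with $|j|\le5$, we achieve $1/2\le\zeta<3/2$ and keep the limit.

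Put $b_2:=2b_1+v$. Then $b_1,b_2,\omega$ is a lattice basis of $\Z^3$, and
\begin{equation}\label{limits}
N\omega\to(\eta^2,\eta),\qquad\xi Nb_1\to d,\qquad\xi Nb_2\to2d.
\end{equation}

\smallskip
\emph{The edges.} Define
$$u_0:=\lambda\tau,\qquad u_1:=\lambda\tau-2b_1-\beta\omega,\qquad u_2:=\lambda\tau-2b_2+\gamma\omega,$$
where $\lambda,\beta$ are determined by $Nu_1=0$, and $\gamma$ is determined by $y_3(u_2)=0$. This is possible by~\eqref{limits}, which also gives
$$\xi\lambda\to2,\qquad\xi\beta\to2,\qquad\xi\gamma\to2/\eta-4,\qquad\xi Nu_2\to(2\eta,0).$$
In particular, $u_0$ is a positive multiple of $r$.

Since $Nu_1=0$, we have $u_1=\mu_1r_1$. Applying $w$ shows that $\mu_1=(\lambda-\beta)/(wr_1)\to0$. To find the sign of $\mu_1$, write $Nu_1=0$ as $2Nb_1=(\lambda-\beta)N\tau+\beta N(\tau-\omega)$. Taking the determinant with $N(\tau-\omega)$ and using~\eqref{xi}, we get
$$2\zeta\det(Nb_1,Nv)=(\lambda-\beta)\det\big(N\tau,N(\tau-\omega)\big).$$
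The determinant on the right tends to $\eta^2>0$. So $\mu_1>0$ by~\eqref{sign}.

Put $\mu_2:=y_2(u_2)$. Then $\xi\mu_2\to2\eta$, so $\eta/3<\mu_2<\eta$. Moreover, $y_3(u_2)=0$ and
$$y_1(u_2)=\frac{\lambda+\gamma-\mu_2\,wr_2}{wr_1}\to0.$$
Hence $r_2':=u_2/\mu_2$ tends to $r_2$.

\smallskip
\emph{The height.} By~\eqref{xi}, $\tau=\omega+(\xi-2\zeta)b_1+\zeta b_2$. So~\eqref{height} holds for some real $h$ if we put
$$\alpha_1:=\lambda(\xi-2\zeta)/2,\qquad\alpha_2:=\lambda\zeta/2,\qquad\alpha_0:=1-\alpha_1-\alpha_2.$$
These numbers are positive, because $\xi>2\zeta>0$, $\alpha_0-\zeta/\xi\to0$ and $\zeta/\xi\ge1/10$. Applying the second coordinate of $N$ to~\eqref{height} gives $\alpha_0\lambda=h\,(\eta+o(1))$. Therefore $\liminf h\ge1/(25\eta)>H$.

\smallskip
\emph{The apex.} From~\eqref{limits}, $w\omega=1$ and Claim~\ref{planes} we see that $y_3(\omega)\to\infty$, while $y_1(\omega)$ and $y_2(\omega)$ stay bounded. Thus $\omega/y_3(\omega)\to r$. As $\R^3/\Z^3$ is compact, for every $\delta>0$ there is an $L$ such that all points of $\R^3$ are within distance $\delta$ of $\Z^3+[-L,L]r$. It follows that the distance from $x$ to $\Z^3+\R\omega$ tends to zero uniformly in $x\in\R^3$. Using this for $x=f+u_0$, we find $f'\to f$ and $z\in\Z^3$ with $f'+u_0\in z+\R\omega$. The rest of~\eqref{lines} follows from the definition of $u_1$ and $u_2$.
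\end{proof}

\bigskip

Let $\Sigma\subseteq\R^9$ be the open set of triples $\sigma=(f,r_1,r_2)$ for which $r_1,r_2,r$ is a basis. For $\sigma\in\Sigma$ define
$$P_\sigma:=\conv(f,f+r_1,f+r_2)+\R_+r\quad\text{and}\quad K_\sigma:=f+\cone(r_1,r_2,r).$$
Let $U_\eps$ be the set of all $\sigma\in\Sigma$ for which some affine function $\varphi$ satisfies the following conditions:
\begin{enumerate}
\item[(i)] $\varphi$ strictly decreases along $r_1$, $r_2$ and $r$;
\item[(ii)] $\varphi<\eps$ on $K_\sigma\cap\Z^3$;
\item[(iii)] the interior of $P_\sigma$ contains a point where $\varphi\ge1/2$ and a wide set on which $\varphi\ge-\eps$.
\end{enumerate}

\begin{claim}\label{baire}
The set $U:=\bigcap_{\eps>0}U_\eps$ is dense in $\Sigma$.
\end{claim}
\begin{proof}
The sets $U_\eps$ are nested, so by Baire's theorem it is enough to show that each of them is open and dense.

To see that $U_\eps$ is open, perturb $\sigma\in U_\eps$ and keep $\varphi$. Conditions (i) and (iii) persist. By (i), the sets $K_{\sigma'}\cap\{\varphi\ge\eps\}$ lie in a common ball for all $\sigma'$ near $\sigma$. This ball has finitely many integral points with $\varphi\ge\eps$. They are outside $K_\sigma$, and hence outside $K_{\sigma'}$ when $\sigma'$ is close enough to $\sigma$. So (ii) persists too.

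For density, apply Claim~\ref{tetra} with $H:=\max\{4,4/\eps\}$. We show that $\sigma:=(f',r_1,r_2')\in U_\eps$. Write points as $x=f'+t_0u_0+t_1u_1+t_2u_2$ and let $\varphi(x):=1-t_0-t_1-t_2$. Then (i) holds.

Project along $\omega$. By~\eqref{lines}, the points $f'+u_i$ go to the vertices of a triangle that is twice a unimodular triangle of the projected lattice. Such a triangle has no interior lattice points. By~\eqref{height}, $f'$ goes to its interior. A point of $K_\sigma$ with $\varphi>0$ is a convex combination of $f'$ and the points $f'+u_i$ in which $f'$ has positive weight. So it also goes to the interior, and it cannot be integral. This proves (ii).

By~\eqref{lines}, each half-line $\{f'+u_i+s\omega:\ s>0\}$ contains a point of $z+2\Z^3$ with $s\le2$. Take these three points, together with the next point of $z+2\Z^3$ on the half-line with $i=0$. They form a wide set. By~\eqref{height}, they have $t_0,t_1,t_2>0$ and $\varphi\ge-4/h\ge-\eps$. They also satisfy $t_1+t_2\le2$, and so $\mu_1t_1+\mu_2t_2<1$. Hence they are interior to $P_\sigma$. So is the point with $t_0=t_1=t_2=1/6$, where $\varphi=1/2$. This proves (iii).
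\end{proof}

\bigskip

Now let $C\subseteq\R^n$ be a pointed polyhedral cone, and let $r$ span an extreme ray of $C$. Denote by $O$ the set of linear forms that vanish on $r$ and are positive on the generators of all other extreme rays. It is a nonempty, relatively open subset of $r^\perp$.

\begin{claim}\label{three}
If $r$ has rational dimension at least three, then some polyhedron with recession cone $C$ has infinite split rank.
\end{claim}
\begin{proof}
Choose $c_2,c_3\in\Q^n$ such that $c_2r$ and $c_3r$ are independent over $\Q$. The vectors $c\in\Q^n$ with $cr\in\Q\,c_2r+\Q\,c_3r$ form a proper subspace of $\Q^n$. Choose $c_1\in\Q^n$ outside this subspace and so close to a point of $O$ that
$$l:=c_1-\frac{c_1r}{c_2r}\,c_2\in O.$$
After a unimodular transformation, $c_1,c_2,c_3$ span the same space as the first three coordinate functions. Let $\pi$ be the projection onto these coordinates. Then $\pi r$ has rational dimension three, and we may regard $l$ as a form on $\R^3$. The cone $\pi C$ is generated by $\pi r$ and a finite set $G$ on which $l$ is positive.

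Take independent forms $y_1,y_2$ close to $l$ that vanish on $\pi r$. Take a form $y_3$ with $y_3(\pi r)=1$ and add a large multiple of $l$ to it. Then $y_1,y_2,y_3$ are positive on $G$. So for the dual basis $r_1,r_2,\pi r$, the set $G$ lies in the interior of $\cone(r_1,r_2,\pi r)$. This is an open condition on $(r_1,r_2)$. By Claim~\ref{baire} for the vector $\pi r$, it is satisfied by some $\sigma=(f,r_1,r_2)\in U$. Define
$$Q:=\big(\conv(f,f+r_1,f+r_2)\times[0,4]^{n-3}\big)+C.$$
Then $P_\sigma\subseteq\pi Q\subseteq K_\sigma$, and the fiber of $Q$ over each point of $P_\sigma$ contains a translate of $[0,4]^{n-3}$.

Given $\eps>0$, take $\varphi$ satisfying (i)--(iii). A closed interval of length four contains two consecutive even integers. So the four points of the wide set in (iii) lift to points $a_0,\dots,a_3\in Q$ whose last $n-3$ coordinates are even, in such a way that $a_0+2e_i\in Q$ for $4\le i\le n$. These $n+1$ points form a wide set. Thus $\varphi\circ\pi$ is an $\eps$-witness for $Q$, and Claim~\ref{witness} applies.
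\end{proof}

In the remaining case, an irrational linear form takes over the role of the continuous variable in the example of~\cite{CKS}.

\begin{claim}\label{two}
If $n\ge4$ and $r$ has rational dimension two, then some polyhedron with recession cone $C$ has infinite split rank.
\end{claim}
\begin{proof}
After a unimodular transformation and scaling, $r=(1,\theta,0,\dots,0)$ with $\theta$ irrational. Choose $l\in O$ with $le_2\ne0$, and let $\pi x:=(x_3,x_4)$. There is an $M>0$ with $\|\pi u\|\le M\,lu$ for all $u\in C$, since this can be arranged for the generators of $C$. The triangle $T:=\conv\{(0,0),(2,0),(0,2)\}$ contains the disc of radius $1/3$ around $(2/3,2/3)$. Consider the polytope
$$B:=\{x:\ x_1=0,\ \ 0\le lx\le1,\ \ \pi x\in T,\ \ 0\le x_i\le2\text{ for }i\ge5\}.$$
Take a point $p$ with $\pi p=(2/3,2/3)$ and $lp=-1/(3M)$, and define
$$Q:=\conv(B\cup\{p\})+C,\qquad\varphi(x):=-3M\,lx.$$
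We show that $\varphi$ is an $\eps$-witness for every $\eps>0$. Its maximum over $Q$ is $\varphi(p)=1$.

Let $x=\mu p+(1-\mu)b+u$ with $\mu\in[0,1]$, $b\in B$ and $u\in C$. If $\varphi(x)>0$, then $0\le lu<\mu/(3M)$, so $\|\pi u\|<\mu/3$. Then $\pi x=\mu(\pi p+\pi u/\mu)+(1-\mu)\pi b$ is interior to $T$, so $x$ is not integral. Hence $\varphi\le0$ on $Q\cap\Z^n$.

Let $E:=\{2ie_1+2je_2:\ i,j\in\Z,\ i\ge0\}$. As $\theta$ is irrational, $l(E)$ is dense in $\R$. So each of the sets $E$, $E+2e_3,\dots,E+2e_n$ has infinitely many points with $0<lx<\min\{1,\eps/(3M)\}$. These points lie in $B+\R_+r\subseteq Q$ and satisfy $\varphi\ge-\eps$. Those in $E$ are not collinear, since on the integral points of a line through two points of $E$ the values of $l$ form a nonconstant arithmetic progression. Three noncollinear points from $E$ and one point from each of the other sets give the required wide set.
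\end{proof}

An irrational pointed polyhedral cone has an extreme ray of rational dimension at least two. So Claims~\ref{rational}, \ref{three} and~\ref{two} prove Theorem~\ref{main}.

\section{The proof for dimensions two and three}

Theorem~\ref{low}(c) is the case $n=3$ of Claim~\ref{three}. For parts (a) and (b) we treat one inequality at a time.

\begin{claim}\label{approx}
Let $Q$ be a nonempty pointed polyhedron, let $c\in\Z^n$ be negative on $\rec(Q)\setminus\{0\}$, and let $\alpha\in\Z$ be such that $cx\le\alpha$ is valid for $Q\cap\Z^n$. Then there is a rational polyhedron $Q'\supseteq Q$ such that $cx\le\alpha$ is valid for $Q'\cap\Z^n$ and $\max_{Q'}cx\le\max_Qcx+1$.
\end{claim}
\begin{proof}
Write $Q=B+C$ with a polytope $B$ and $C=\rec(Q)$. Take rational polytopes $B_k$ decreasing to $B$. Take cones $C_k$ generated by rational polytopes in the hyperplane $cx=-1$ that decrease to $C\cap\{x:\ cx=-1\}$, or $C_k:=\{0\}$ if $C=\{0\}$. The compact sets $(B_k+C_k)\cap\{x:\ cx\ge\alpha+1\}$ decrease to $Q\cap\{x:\ cx\ge\alpha+1\}$, so eventually they contain no integral point. Let $Q':=B_k+C_k$ for large $k$.
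\end{proof}

In particular, for $\sigma\in U$ every rational inequality valid for $(P_\sigma)_I$ is obtained after finitely many rounds, although the prism $P_\sigma$ has infinite split rank. In the example of~\cite{CKS}, by contrast, one rational inequality is never obtained.

\begin{proof}[Proof of Theorem~\ref{low}(a)]
Let $Q\neq\varnothing$ and $x^*\notin Q_I$. We claim that $x^*$ violates an inequality $cx\le\alpha$ as in Claim~\ref{approx}. This is clear if $Q_I=\varnothing$. Otherwise, take a linear form that strictly separates $x^*$ from $Q_I$, and add a small multiple of a form negative on $\rec(Q)\setminus\{0\}$. The result still separates and is negative on $\rec(Q)\setminus\{0\}$. Near it the support function of $Q_I$ is finite, and hence continuous. So we may take the form rational, and then integral.

Rational polyhedra in the plane have split rank at most two, see~\cite{BCDJ} and \cite[Corollary 1.4 and Theorem B.1]{BJ}. So for $Q'$ from Claim~\ref{approx}, the point $x^*$ is not in $\Sp^2(Q')\supseteq\Sp^2(Q)$.
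\end{proof}

For part (b) we use two facts about the Chv\'atal closure of a rational polyhedron, which contains the split closure. First, the Chv\'atal closure of a face is the intersection of the face with the Chv\'atal closure \cite[Section 23.1]{Sch86}. Second, a rational polyhedron in $\R^n$ without integral points becomes empty after $t_n$ Chv\'atal closures, where $t_n$ depends only on $n$, see~\cite{CCT} and \cite[Theorem 23.3]{Sch86}. For $Q'$ as in Claim~\ref{approx} and an integer $j\ge1$, it follows that $t_n+1$ rounds improve a valid inequality $cx\le\alpha+j$ to $cx\le\alpha+j-1$. Thus, if $\gamma:=\max_Qcx-\alpha\ge0$, then
\begin{equation}\label{gap}
cx\le\alpha\ \text{ holds on }\Sp^t(Q)\ \text{ for }\ t\ge1+(t_n+1)(\gamma+1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{low}(b)]
Put $\lambda_1(x):=x_1+\sqrt2x_2$ and $\lambda_2(x):=x_1-\sqrt2x_2$. The given cone is $C=\{x:\ \lambda_1(x),\lambda_2(x)\ge0,\ x_3=0\}$. There is a constant $\kappa$ such that every rectangle $\{\lambda_1\in I_1,\ \lambda_2\in I_2\}\subseteq\R^2$ with $|I_1||I_2|\ge\kappa$ contains an integral point. Indeed, multiplying $\lambda_1$ by $3+2\sqrt2$ and $\lambda_2$ by $3-2\sqrt2$ is a unimodular map, and a suitable power of it gives the rectangle bounded aspect ratio.

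At the cost of one round, replace $Q$ by $\conv(Q\cap\{x:\ x_3\in\Z\})$. If this set is empty or lies in one plane $x_3=j$, we are done by part (a). Otherwise $Q=B+C$, where $B$ is a polytope whose vertices have integral third coordinate, and $Q_I$ is three-dimensional. Let $D$ bound the variation of $\lambda_1$, $\lambda_2$ and $x_3$ on $B$.

Let $x^*\in Q\setminus Q_I$. Choose an interior point $x^0$ of $Q_I$ such that the segment $[x^0,x^*)$ meets no line through two integral points. For this, $x^0$ only has to avoid countably many planes. The segment meets the boundary of $Q_I$ in a point $\bar x\ne x^*$. Let $cx\le\alpha$ support $Q_I$ at $\bar x$, where $c\neq0$. Then $cx^*>\alpha$, and
$$cx=-a_1\lambda_1(x)-a_2\lambda_2(x)+c_3x_3\quad\text{with }a_1,a_2\ge0.$$
Put $\gamma:=\max_Qcx-\alpha>0$, and let $v$ be a vertex of $B$ attaining the maximum. The set $v+\{u\in C:\ a_i\lambda_i(u)\le\gamma/3,\ i=1,2\}$ lies in $Q\cap\{x:\ cx>\alpha\}$, so it has no integral point. Hence $a_1,a_2>0$ and
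\begin{equation}\label{area}
\gamma^2\le9\kappa\,a_1a_2.
\end{equation}

As $c$ is negative on $C\setminus\{0\}$, the point $\bar x$ is a convex combination of integral points of $Q$ with $cx=\alpha$. By the choice of $x^0$, three of them, say $z_0,z_1,z_2$, are not collinear. So we may scale $c$ to be integral and primitive, which preserves~\eqref{area}. By symmetry assume $a_1\ge a_2$.

Each $z_i$ has the form $b+u$ with $b\in B$, $u\in C$ and $cu\ge-\gamma$. So on the points $z_i$ the form $\lambda_2$ varies by at most $D+\gamma/a_2$, and $x_3$ varies by at most $D$. Take $z\in\Z^3$ with $cz=1$. The linear map $x\mapsto(\lambda_2(x),x_3,cx)$ has determinant $\pm2\sqrt2\,a_1$. Applying it to the independent integral vectors $z_1-z_0$, $z_2-z_0$, $z$, we obtain
$$2\sqrt2\,a_1\le2D\,(D+\gamma/a_2).$$
If $a_2\le\gamma$, this gives $a_1a_2\le D(D+1)\gamma$, and so $\gamma\le9\kappa D(D+1)$ by~\eqref{area}. If $a_2>\gamma$, it gives $\gamma<a_1\le D(D+1)$. In both cases $\gamma$ is bounded independently of $x^*$. By~\eqref{gap}, a fixed number of rounds removes all points of $Q\setminus Q_I$.
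\end{proof}

\section{The proof for almost every polyhedron}

Let $\Omega$ be the space of translates of lattices of covolume one in $\R^n$, with its invariant probability measure. The flow
$$g_s:=\mathrm{diag}\big(e^{s/(n-1)},\dots,e^{s/(n-1)},e^{-s}\big)$$
is mixing on $\Omega$, see Kleinbock~\cite[Lemma 4.2]{Kle}. Call $\Lambda\in\Omega$ \emph{typical} if $g_s\Lambda$ visits every nonempty open subset of $\Omega$ for arbitrarily large $s$. Since the measure has full support and $\Omega$ has a countable base, almost every $\Lambda$ is typical. Wide subsets of $\Lambda$ are defined through any affine bijection between $\Lambda$ and $\Z^n$.

\begin{claim}\label{open}
Let $n\ge3$ and $\eps>0$. There exist a nonempty open set $W\subseteq\Omega$, a number $R$ and an affine function $\varphi$ with $\max_{\R^n_+}\varphi=\varphi(0)=1$ such that the following holds for all $\Lambda\in W$. We have $\varphi<\eps$ on $\Lambda\cap\R^n_+$, and the cube $[0,R]^n$ contains a wide subset of $\Lambda$ on which $\varphi\ge-\eps$.
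\end{claim}
\begin{proof}
Take $h>4/\eps$. Let $K$ be the cone with apex $(2/n,\dots,2/n,h)$ whose edges pass through $0,2e_1,\dots,2e_{n-1}$, and let $\varphi(x):=x_n/h$. A point of $K$ with $\varphi>0$ projects along $e_n$ into the interior of the simplex $\conv(0,2e_1,\dots,2e_{n-1})\subseteq\R^{n-1}$. As $n\ge3$, this interior has no integral points. So $\varphi\le0$ on $K\cap\Z^n$. The points
$$-2e_n,\quad-4e_n,\quad2e_1-2e_n,\ \dots,\ 2e_{n-1}-2e_n$$
form a wide set in the interior of $K$, and they satisfy $\varphi>-\eps$.

Map $K$ onto $\R^n_+$ by a volume-preserving affine map, and transport $\varphi$ along with it. Let $\Lambda_0$ be the image of $\Z^n$. The set $\R^n_+\cap\{\varphi\ge\eps\}$ is compact and disjoint from $\Lambda_0$. So a small neighbourhood $W$ of $\Lambda_0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ae}]
For an invertible matrix $A'\in\R^{n\times n}$ and $b'\in\R^n$, consider the coordinates
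$$y:=|\det A'|^{-1/n}(b'-A'x).$$
In these coordinates $\Z^n$ becomes an element $\Lambda(A',b')$ of $\Omega$. The map $(A',b')\mapsto\Lambda(A',b')$ is a submersion, so preimages of null sets are null. Hence almost every $(A,b)$ has the following two properties. No point satisfies $n+1$ of the inequalities $Ax\le b$ with equality. For every ordered choice $(A',b')$ of $n$ rows, $A'$ is invertible and $\Lambda(A',b')$ is typical.

Suppose that $Q=\{x:\ Ax\le b\}$ is unbounded for such a pair. Then $Q$ has an unbounded edge starting at a vertex. Let $(A',b')$ consist of the $n$ rows tight at this vertex, ordered so that the first $n-1$ are tight along the edge. In the coordinates $y$ we have
$$[0,\delta]^{n-1}\times\R_+\subseteq Q\subseteq\R^n_+$$
for some $\delta>0$. Given $\eps>0$, take $W$, $R$ and $\varphi$ from Claim~\ref{open}. Choose $s$ with $g_s\Lambda(A',b')\in W$ and $Re^{-s/(n-1)}\le\delta$. Then $g_s^{-1}[0,R]^n\subseteq Q$, so $\varphi\circ g_s$ is an $\eps$-witness for $Q$. By Claim~\ref{witness}, the split rank of $Q$ is infinite.
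\end{proof}

\begin{thebibliography}{99}

\bibitem{Ave} G.~Averkov. On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526, 2011.

\bibitem{BCDJ} A.~Basu, M.~Conforti, M.~Di Summa and H.~Jiang. Split cuts in the plane. \emph{SIAM J. Optim.} 31, 2021.

\bibitem{BJ} A.~Basu and H.~Jiang. Two-halfspace closure. arXiv:2006.11587, 2020.

\bibitem{BN} A.~Bhardwaj and V.~Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

\bibitem{Chv} V.~Chv\'atal. Edmonds polytopes and a hierarchy of combinatorial problems. \emph{Discrete Math.} 4, 1973.

\bibitem{CDDF} M.~Conforti, A.~Del Pia, M.~Di Summa and Y.~Faenza. Reverse split rank. \emph{Math. Program.} 154, 2015.

\bibitem{CDDFG} M.~Conforti, A.~Del Pia, M.~Di Summa, Y.~Faenza and R.~Grappe. Reverse Chv\'atal--Gomory rank. \emph{SIAM J. Discrete Math.} 29, 2015.

\bibitem{CCT} W.~Cook, C.~R.~Coullard and Gy.~Tur\'an. On the complexity of cutting-plane proofs. \emph{Discrete Appl. Math.} 18, 1987.

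\bibitem{CKS} W.~Cook, R.~Kannan and A.~Schrijver. Chv\'atal closures for mixed integer programming problems. \emph{Math. Program.} 47, 1990.

\bibitem{DDV} D.~Dadush, S.~S.~Dey and J.~P.~Vielma. On the Chv\'atal--Gomory closure of a compact convex set. \emph{Math. Program.} 145, 2014.

\bibitem{DS} J.~Dunkel and A.~S.~Schulz. The Gomory--Chv\'atal closure of a nonrational polytope is a rational polytope. \emph{Math. Oper. Res.} 38, 2013.

\bibitem{Kle} D.~Kleinbock. Badly approximable systems of affine forms. \emph{J. Number Theory} 79, 1999.

\bibitem{Pas} K.~Pashkovich. Every rational polyhedron has finite split rank: new proof. arXiv:1606.05811, 2016.

\bibitem{Sch80} A.~Schrijver. On cutting planes. \emph{Ann. Discrete Math.} 9, 1980.

\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Zhu} H.~Zhu. On the polyhedrality of the Chv\'atal--Gomory closure. arXiv:2106.00295, 2021.

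\end{thebibliography}

\end{document}
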